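# When Do a Covariance Graph and a Concentration Graph Have a Common Causal Explanation?

Claude

*Autonomous unpublished manuscript*

## Summary

Pearl and Wermuth determined when a covariance graph, or a concentration graph, can be generated by a directed acyclic graph. For the two graphs together they gave three necessary conditions and left their sufficiency open. We give necessary and sufficient conditions for the pair, both with and without latent variables, and we characterize the covariance graphs for which latent variables never make a difference.

The three earlier conditions are not sufficient. The problem remains NP-complete when they hold and each graph coincides with a directed acyclic graph of its own. On the other hand, if there are $n$ variables and the concentration graph has treewidth $w$, the problem can be solved in $2^{O(w^2)}n^{O(1)}$ steps without latent variables and in $2^{2^{O(w)}}n^{O(1)}$ steps with them. Lowering the exponent 2 in the first bound, or replacing $O(w)$ by $o(w)$ in the second, would solve 3-SAT with $m$ clauses in $2^{O(m^{1-\delta})}$ steps for some $\delta>0$.

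## 1 Introduction

A nonsingular multivariate normal distribution displays two patterns of independence directly. Zeros in the covariance matrix are marginal independencies, and form the missing edges of the **covariance graph** $G_{cov}$. Zeros in its inverse are independencies given all other variables, and form the missing edges of the **concentration graph** $G_{con}$. A directed acyclic graph, or **dag**, implies a pattern of each kind. Since both patterns come from the same matrix, a dag offered as an explanation of the data should account for both.

Pearl and Wermuth [8] studied which patterns can arise, and we refer to their theorems as PW1 to PW7. For a single graph the picture is well developed.

A covariance graph is generated by a dag exactly when each edge lies in an exterior clique (PW2; see also McMorris and Zaslavsky [6]). With latent nodes, every covariance graph is generated (PW3). Textor, Idelberger and Liśkiewicz [11] described all the generating dags, and Wienöbst and Liśkiewicz [14] treated independencies of bounded order.

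A concentration graph is generated by a dag exactly when some run of an elimination procedure succeeds (PW5), and here latent nodes add nothing (PW6). Verma and Pearl [13] showed that this decision is NP-complete. Li, Korb and Allison [5] proved a recursive form of the characterization and studied graphs of bounded degree.

For the pair, the only result we know of is PW7. It says that if one dag generates both graphs, then

1. each graph is generated by some dag;
2. each exterior clique of $G_{cov}$ induces a subgraph of $G_{con}$ that is generated by some dag;
3. each edge of $G_{con}$ that lies in no triangle is an edge of $G_{cov}$.

Whether these conditions suffice is left open in [8], and latent nodes are not considered there for the pair. We address the following problems.

• Given $G_{cov}$ and $G_{con}$ on the same nodes, decide whether both are generated by one dag

(i) on those nodes,

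(ii) with additional latent nodes.

• Compare the two questions, and find

(iii) the covariance graphs for which their answers always agree,

(iv) procedures for answering them that are efficient when $G_{con}$ has small treewidth,

(v) the limits to such procedures, for problem (i),

(vi) the limits to such procedures, for problem (ii).

Section 2 answers these in Theorems 1 to 6, in the same order. The proofs are collected in Section 3.

## 2 Main Results

Both graphs have node set $V$, with $|V|=n$. Throughout, $N[v]$ denotes $v$ together with its neighbors **in $G_{cov}$**. A set $N[v]$ that is a clique is called an *exterior clique*, and $v$ is then an *extremal* node of it. In a dag, a *source* is a node without parents, and the *family* headed by $v$ consists of $v$ and its parents. Every node counts as its own ancestor and descendant.

**Definition 1** (*generating a pair*) *A dag on $V$, or on $V$ and further latent nodes, generates the pair $(G_{cov},G_{con})$ if for all distinct $u,v\in V$:*

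- *$uv$ is missing from $G_{cov}$ exactly when $u$ and $v$ are d-separated by the empty set;*
- *$uv$ is missing from $G_{con}$ exactly when they are d-separated by $V\setminus\{u,v\}$.*

Without latent nodes, this says that $G_{cov}$ joins the nodes having a common ancestor and $G_{con}$ joins the nodes lying in a common family.

**Theorem 1** *A pair is generated by a dag without latent nodes if and only if some run of the following procedure succeeds. Initially all nodes are present and no edge of $G_{con}$ is marked.*

1. *Choose a present node $v$ and a nonempty set $P$ of other present nodes such that*
   - *$P\cup\{v\}$ is a clique of $G_{con}$;*
   - *$P$ contains every present node joined to $v$ by an unmarked edge of $G_{con}$;*
   - *$N[v]=\bigcup_{p\in P}N[p]$.*
2. *Mark all edges of $G_{con}$ within $P\cup\{v\}$, and remove $v$.*
3. *Repeat steps 1 and 2 any number of times. The run succeeds if it ends with the present nodes pairwise nonadjacent in $G_{cov}$ and all edges of $G_{con}$ among them marked.*

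*The generating dags are exactly those obtained from successful runs by taking each $P$ as the parent set of its $v$.*

If the requirements on $G_{cov}$ are dropped, this is a form of the elimination in PW5. If those on $G_{con}$ are dropped, it succeeds precisely on the graphs of PW2.

**Example 1** Let both graphs be the chain $a$—$b$—$c$. The conditions of PW7 hold. But no set $P$ satisfies the equation in step 1 for $a$ or for $c$. For $b$ the only such set is $\{a,c\}$, which is not a clique of $G_{con}$. So no dag on these nodes generates the pair. After adding $ac$ to $G_{con}$, one step succeeds and gives $a\to b\leftarrow c$.

With latent nodes, several variables may have to be treated together.

**Definition 2** (*piece*) *A piece consists of a nonempty block $\Delta\subseteq V$ that induces a connected subgraph of $G_{cov}$, and a set $P(v)\subseteq V\setminus\{v\}$ for each $v\in\Delta$, such that*

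- *$N[p]\subseteq N[v]$ for all $p\in P(v)$;*
- *the support $\Delta\cup\bigcup_{v\in\Delta}P(v)$ is a clique of $G_{con}$.*

**Theorem 2** *A pair is generated by a dag with latent nodes allowed if and only if there are pieces whose blocks partition $V$ and for which*

*(a) the arrows $p\to v$, $p\in P(v)$, form no directed cycle;*

*(b) every edge of $G_{con}$ lies within a support;*

*(c) for every edge $uv$ of $G_{cov}$ between different blocks, $P(u)$ meets $N[v]$ or $P(v)$ meets $N[u]$.*

**Example 2** Let $G_{cov}$ be a triangle $r,u,v$ with two further edges $su$ and $tv$, and let $G_{con}$ be complete. Each graph alone is generated by a dag. The pair is not generated by a dag on these five nodes: its last node would have all others as parents, but no node of $G_{cov}$ is adjacent to all others. Now take the block $\{u,v\}$ with $P(u)=\{s,r\}$ and $P(v)=\{r,t\}$, and three single-node blocks without parents. Theorem 2 applies, and one latent parent of $u$ and $v$ suffices.

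Thus PW6 does not extend to all pairs. The next theorem says exactly how far it extends.

**Definition 3** (*nested*) *$G_{cov}$ is nested if $N[u]\subseteq N[v]$ or $N[v]\subseteq N[u]$ for each of its edges $uv$.*

Equivalently, $G_{cov}$ has no induced chain or cycle on four nodes. These are the covariance graphs that *coincide* with a dag, that is, are generated by a dag with the same edges (PW1; see [2]). The concentration graphs that coincide with a dag are the chordal ones (PW4).

**Theorem 3** *For a graph $G_{cov}$ the following are equivalent.*

*(i) For every $G_{con}$, if the pair is generated with latent nodes, then it is generated without them.*

*(ii) $G_{cov}$ is nested.*

We next consider the cost of deciding. Let $w$ be the treewidth of $G_{con}$, the least possible size of a largest clique in a chordal supergraph, minus one. Nothing is assumed about $G_{cov}$, which may be dense.

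**Theorem 4** *One can decide whether a pair is generated by a dag, and find such a dag when one exists,*

*(i) in $2^{O(w^2)}n^{O(1)}$ steps if latent nodes are excluded;*

*(ii) in $2^{2^{O(w)}}n^{O(1)}$ steps if latent nodes are allowed.*

Example 1 might suggest that PW7 only lacks a few simple conditions. The next theorem rules this out, unless P = NP.

**Theorem 5** *From a 3-CNF formula with $m$ clauses one can construct in polynomial time a pair such that*

- *$G_{cov}$ is nested and has three exterior cliques;*
- *$G_{con}$ is chordal, has every edge in a triangle, and has treewidth $O(\sqrt m)$;*
- *the pair is generated by a dag if and only if the formula is satisfiable, whether or not latent nodes are allowed.*

Induced subgraphs of chordal graphs are chordal, so all these pairs satisfy the conditions of PW7. Unlike the hardness in [13], the difficulty here comes entirely from combining the two graphs.

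With latent nodes, an exponentially smaller treewidth is enough to encode a formula.

**Theorem 6** *From a 3-CNF formula with $m\ge2$ clauses one can construct in polynomial time a pair in which $G_{con}$ has treewidth $O(\log m)$, and which is generated by a dag with latent nodes allowed if and only if the formula is satisfiable.*

**Corollary 1**

*(i) Both problems are NP-complete, even for pairs that satisfy PW7 and in which each graph coincides with a dag. Unless P = NP, no conditions testable in polynomial time can be added to PW7 to make it necessary and sufficient.*

*(ii) If problem (i) can be solved in $2^{O(w^{2-\varepsilon})}n^{O(1)}$ steps for some $0<\varepsilon<2$, then 3-SAT can be solved in $2^{O(m^{1-\varepsilon/2})}$ steps.*

*(iii) If problem (ii) can be solved in $2^{2^{o(w)}}n^{O(1)}$ steps, then 3-SAT can be solved in $2^{m^{o(1)}}$ steps.*

Membership in NP follows from Theorems 1 and 2, and the rest follows by substituting the bounds of Theorems 5 and 6. These implications are unconditional. In particular, we do not assume the Exponential Time Hypothesis, on whose present standing see [1].

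## 3 Proofs

### 3.1 The two criteria

A *mixed graph* has arrows, which form no directed cycle, and bi-directed edges. Its *districts* are the connected components of its bi-directed part. The d-separations among the observed nodes of a dag are the m-separations of a mixed graph on those nodes, its latent projection [9]. Every mixed graph arises in this way, as is seen by replacing each $u\leftrightarrow v$ with a latent common parent.

Given the empty set, the m-connecting paths are those without colliders. Given all other nodes, they are those whose inner nodes are all colliders. This yields the following standard description.

**Lemma 1** *In the covariance graph of a mixed graph, distinct nodes are adjacent exactly when they have ancestors that are equal or joined by a bi-directed edge. In its concentration graph, they are adjacent exactly when both lie in $\Delta\cup\mathrm{pa}(\Delta)$ for some district $\Delta$, where $\mathrm{pa}(\Delta)$ is the set of parents of nodes of $\Delta$.*

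The first condition of the next lemma is the boundary containment property of Drton and Richardson [2].

**Lemma 2** *A mixed graph generates $G_{cov}$ if and only if*

*(1) each arrow $p\to v$ has $N[p]\subseteq N[v]$;*

*(2) each bi-directed edge is an edge of $G_{cov}$;*

*(3) for each edge $uv$ of $G_{cov}$, either $u\leftrightarrow v$, or $u$ has a parent in $N[v]$, or $v$ has a parent in $N[u]$.*

**Proof.** Suppose the mixed graph generates $G_{cov}$. Then (1) and (2) follow from Lemma 1. For (3), take ancestors $u_0$ of $u$ and $v_0$ of $v$ that are equal or joined by a bi-directed edge. If $u_0\ne u$, the parent of $u$ on a directed path from $u_0$ lies in $N[v]$. The case $v_0\neq v$ is symmetric. Otherwise $u\leftrightarrow v$.

Conversely, assume (1)–(3). If $u$ and $v$ have such ancestors, then $u_0\in N[v_0]\subseteq N[v]$, and hence $v\in N[u_0]\subseteq N[u]$. So every generated edge belongs to $G_{cov}$.

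To see that every edge $uv$ of $G_{cov}$ is generated, use induction on the sum of the positions of $u$ and $v$ in a topological order. This is clear if $u\leftrightarrow v$. Otherwise, by symmetry, $u$ has a parent $p\in N[v]$. Either $p=v$, or $pv$ is generated by induction. In both cases $uv$ is generated. ∎

**Proof of Theorem 2.** Given a generating mixed graph, take its districts as blocks and its parent sets as the sets $P(v)$. By Lemmas 1 and 2 these are pieces satisfying (a)–(c).

Given such pieces, draw the arrows in (a) and make every edge of $G_{cov}$ inside a block bi-directed. The blocks are then the districts. Lemma 2 shows that this mixed graph generates $G_{cov}$, and Lemma 1 with (b) shows that it generates $G_{con}$. ∎

The next lemma is a local version of the description of generating dags in [11].

**Lemma 3** *A dag on $V$ generates $G_{cov}$ if and only if*

*(1) $N[v]=\bigcup_{p\in\mathrm{pa}(v)}N[p]$ for every $v$ that is not a source;*

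*(2) the sources are pairwise nonadjacent in $G_{cov}$.*

*Given (1), condition (2) holds if and only if the number of sources is at most the number of exterior cliques.*

**Proof.** In the covariance graph of a dag, $N[v]$ is the set of descendants of the sources that are ancestors of $v$. This gives (1) and (2). It also shows that different sources $r$ give different exterior cliques $N[r]$.

Conversely, (1) implies by induction that $N[v]$ is the union of the sets $N[r]$ over the sources $r$ that are ancestors of $v$. By (2), a source therefore lies in $N[v]$ exactly when it is an ancestor of $v$. So $N[r]$ is the set of descendants of $r$, and $N[v]$ is the set of nodes sharing an ancestor with $v$.

Finally, assume only (1). Let $r$ be the earliest extremal node of an exterior clique in a topological order. A parent $p$ of $r$ would satisfy $N[p]\subseteq N[r]$. It would thus lie in the clique and be an earlier extremal node of it. So $r$ is a source. Extremal nodes of different exterior cliques are distinct and nonadjacent. Hence, if there are no more sources than exterior cliques, (2) holds. ∎

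**Proof of Theorem 1.** A successful run gives a dag, because each node is removed while its parents are still present. The sources are the nodes left at the end, so Lemma 3 shows that the dag generates $G_{cov}$. Each family is a clique of $G_{con}$. Each edge of $G_{con}$ is marked by the end of the run, and so lies in a family. Thus the dag also generates $G_{con}$.

Given a generating dag, remove its non-sources in reverse topological order, taking $P=\mathrm{pa}(v)$. When $v$ is reached, an edge of $G_{con}$ from $v$ to a present node lies in a family headed by $v$ or by a child of $v$. In the second case it is already marked. Together with Lemma 3, this shows that every step is legal and that the run succeeds. ∎

### 3.2 When latent nodes matter

**Proof of Theorem 3.** Let $G_{cov}$ be nested, and take pieces as in Theorem 2. We turn bi-directed edges into arrows along an order of neighborhoods, an idea taken from [2], and check that the supports survive.

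Order the nodes by $|N[v]|$, breaking ties by a topological order of the arrows. All arrows then point forward. Moreover, $N[u]\subseteq N[v]$ whenever $u$ precedes $v$ and is adjacent to it in $G_{cov}$. For $v$ in a block $\Delta$ with support $K$, put
$$P'(v)=\{u\in K: u\text{ precedes }v,\ N[u]\subseteq N[v]\}.$$
This set contains $P(v)$.

Let $z$ be the last node of $\Delta$. Suppose $u\in\Delta$ has $N[u]\subseteq N[z]$, and $u'\in\Delta$ is adjacent to $u$ in $G_{cov}$. Then $u'\in N[z]$, and so $N[u']\subseteq N[z]$. Since $\Delta$ is connected, $N[u]\subseteq N[z]$ for all $u\in\Delta$. It follows that $P'(z)=K\setminus\{z\}$.

The single-node pieces with parent sets $P'(v)$ therefore satisfy (a) and (b). They satisfy (c) for edges between old blocks, since $P'(v)\supseteq P(v)$. An edge of $G_{cov}$ inside an old block has become an arrow, so they satisfy (c) for it too. The resulting mixed graph has no bi-directed edges and is the required dag.

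Now suppose that $G_{cov}$ has an edge $uv$ with $N[u]$ and $N[v]$ incomparable. If no dag on $V$ generates $G_{cov}$, make all its edges bi-directed and let $G_{con}$ be the concentration graph of the result. This pair violates (i).

Otherwise, let $S$ be the set of sources of a dag generating $G_{cov}$. Each $N[r]$, $r\in S$, is a clique, so it is contained in $N[y]$ for every $y\in N[r]$. In particular $u,v\notin S$. Draw an arrow from each $r\in S$ to every other node of $N[r]$, and add $u\leftrightarrow v$. This mixed graph generates $G_{cov}$. In its concentration graph $G_{con}$, the only edge with both ends outside $S$ is $uv$.

Suppose a dag on $V$ generated this pair. Then $uv$ would lie in a family whose head $z$ has $N[z]\supseteq N[u]\cup N[v]$. By incomparability, $z\ne u,v$. So $z$ is a common neighbor of $u$ and $v$ in $G_{con}$, and hence $z\in S$. But then $N[u]=N[z]=N[v]$, a contradiction. ∎

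### 3.3 The procedures for small treewidth

We use dynamic programming over a tree decomposition. Acyclicity is handled by recording reachability within a bag, as in [7]. The additional difficulty is that conditions on $G_{cov}$ relate nodes that are far apart in $G_{con}$.

**Proof of Theorem 4.** For part (ii), a *solution* is a collection of pieces as in Theorem 2.

For part (i), allow only single-node pieces in which $P(v)$ is empty or satisfies equation (1) of Lemma 3. A solution is then a collection whose blocks partition $V$ and which satisfies (a) and (b). Its *cost* is the number of empty sets $P(v)$. By Lemma 3, the pair is generated exactly when some solution has cost at most the number of exterior cliques.

*The tree.* A tree decomposition of $G_{con}$ with $O(n)$ bags, each of size at most $k=2w+2$, can be found in $2^{O(w)}n^{O(1)}$ steps [4]. Every clique lies in a bag, so there are at most $2^{O(k^2)}n$ pieces. For each piece, attach a new leaf, whose bag is the support, to a bag containing that support. By adding an empty bag and duplicating bags, make the tree binary and root it at the empty bag.

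For a tree node $t$, let $X$ be its bag, let $I$ be the union of the bags in its subtree, and let $O=(V\setminus I)\cup X$. No edge of $G_{con}$ joins $I\setminus X$ to $O\setminus X$. Call a piece *inner* if its leaf is in the subtree, and *outer* otherwise. Inner supports lie in $I$, and outer supports lie in $O$.

A *partial solution* at $t$ is a set of inner pieces with disjoint blocks such that

- the union $W$ of the blocks contains $I\setminus X$;
- (a) holds;
- every edge of $G_{con}$ meeting $I\setminus X$ lies within one of the supports;
- in part (ii), (c) holds for the edges with both ends in $W$.

The inner pieces of a solution form a partial solution. At the root, partial solutions are solutions.

*Signatures.* The signature of a partial solution records $W\cap X$, the edges inside $X$ that lie within its supports, and the ordered pairs of $X$ joined by a directed path. These data take $2^{O(k^2)}$ values. In part (ii), the signature also records
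$$\Sigma=\{(N[u]\cap O,\ v): u\in W,\ v\in N[u]\setminus W,\ P(u)\cap N[v]=\emptyset\}.$$

Replace the inner pieces of a solution by a partial solution with the same signature. We claim that the result is a solution.

The blocks still partition $V$, and (b) still holds. A directed cycle would have to use both inner and outer arrows, and could pass between them only at nodes of $X$. Replacing each inner stretch by a path of the old partial solution would give a closed directed walk in the old solution. So (a) holds. In part (ii), a node $v$ of an outer block has $P(v)\subseteq O$. It therefore violates (c) with some $u\in W$ exactly when $\Sigma$ contains a pair $(A,v)$ with $A\cap P(v)=\emptyset$. So (c) holds as well.

*The number of values of $\Sigma$.* Suppose that a mixed graph generates the pair, and write $\mathrm{an}(u)$ for the set of ancestors of $u$ in it. For $u\in I$ and $v\in O$, we claim that
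$$v\in N[u]\iff \mathrm{an}(u)\cap N[v]\cap X\neq\emptyset\ \text{ or }\ \mathrm{an}(v)\cap N[u]\cap X\ne\emptyset. \tag{$*$}$$

The right side implies the left by Lemma 2(1). Conversely, if $v\in N[u]$, take the walk that goes back from $u$ to an ancestor, crosses at most one bi-directed edge, and goes forward to $v$. It is a walk in $G_{con}$ from $I$ to $O$, so it contains a node of $X$. That node is an ancestor of $u$ lying in $N[v]$, or an ancestor of $v$ lying in $N[u]$.

By $(*)$, the set $N[u]\cap O$ is determined by the two subsets $\mathrm{an}(u)\cap X$ and $N[u]\cap X$. So there are at most $4^k$ different sets $N[u]\cap O$ with $u\in I$. By symmetry there are at most $4^k$ different sets $N[v]\cap I$ with $v\in O$. These numbers can be computed from the input, and we reject the pair if either bound fails at any tree node.

For a given partial solution and $v\notin W$, whether $(A,v)\in\Sigma$ depends on $v$ only through $N[v]\cap I$. Hence, for each $W$, the set $\Sigma$ has at most $2^{16^k}$ possible values.

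*The computation.* Work from the leaves to the root, storing one partial solution for each signature found. In part (i), store one of least cost. At a leaf, the candidates are the empty collection and the piece of that leaf, if it has one. At any other tree node, the candidates are the unions of stored partial solutions, one from each child. Each candidate can be tested, and its signature computed, in polynomial time.

By induction on $t$, the inner pieces of any solution can be replaced by a partial solution stored at $t$, without increasing the cost. Indeed, make this replacement at the children of $t$ first. The inner pieces at $t$ then form a candidate, which can be exchanged for the stored one with its signature.

So the root stores a solution whenever one exists, and in part (i) it stores one of least cost. The bounds on the number of signatures give the stated running times. ∎

### 3.4 The two reductions

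We first put a formula with $m$ clauses into a convenient form. By the standard replacement of occurrences with copies linked by a cycle of implications [12], we may assume that each variable occurs at most three times. Now introduce one new variable for each occurrence. For each old clause, write the positive clause on its occurrences. For each two opposite occurrences of an old variable, write the clause saying that they are not both true.

The new formula is satisfiable exactly when the old one is, and it has size $O(m)$. Each clause has at most three variables and is entirely positive or entirely negative. Each variable lies in at most three clauses. Both reductions start from this form.

They also use *helpers*, which are added nodes serving as common children to supply edges of $G_{con}$. This device is familiar from work on phylogeny graphs [10].

**Proof of Theorem 5.** Each clause shares variables with at most six others. We can therefore divide the clauses into at most 14 classes, so that clauses in one class have the same sign and no common variable.

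Give each class two new sets of $O(\sqrt m)$ nodes. Assign to each clause $c$ of the class a pair $(a_c,b_c)$ from the product of these sets, with different clauses receiving different pairs. Let $A$ be the union of the first sets. Let $B_1$ and $B_0$ be the unions of the second sets over the positive and the negative classes, respectively. Put $Z=A\cup B_0\cup B_1$.

For a variable $x$, let $Z_x^+$ consist of the nodes $a_c,b_c$ of the positive clauses containing $x$. Define $Z_x^-$ in the same way from the negative clauses. Since $x$ lies in at most one clause of each class,
$$a_c,b_c\in Z_x^+\cup Z_x^-\quad\text{only if $x$ occurs in $c$.}\tag{$\dagger$}$$

*The concentration graph.* Build a core graph as follows.

- Make $Z$ a clique.
- For each variable $x$, add a clique of four nodes $x^+,x^-,x',x''$. Join $x^+$ to $Z_x^+$, and join $x^-$ to $Z_x^+\cup Z_x^-$.
- Add a set $S=\{s,s_0,s_1\}$ of three nodes, each joined to all other nodes of the core.

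Call the edges $a_cb_c$ and $x'x''$ *critical*. For each noncritical edge $e$ of the core, add a helper joined to $S$ and to the ends of $e$. This completes $G_{con}$. No helper is adjacent to both ends of a critical edge.

Delete first the helpers, then all $x'$ and $x''$, then all $x^+$, and then all $x^-$. Each node has a clique as its neighborhood when it is deleted, and the clique $Z\cup S$ remains. So $G_{con}$ is chordal. Its cliques have at most $|Z|+7$ nodes, so its treewidth is $O(\sqrt m)$. Every edge forms a triangle with a node of $S$.

*The covariance graph.* Partition the nodes into five sets:

- $\mathcal A$ consists of $s$, the nodes of $A$, and all $x'$;
- $\mathcal B_0$ consists of $s_0$, the nodes of $B_0$, and all $x''$;
- $\mathcal B_1$ consists of $s_1$ and the nodes of $B_1$;
- $\mathcal M$ consists of all $x^-$;
- $\mathcal T$ consists of all $x^+$ and all helpers.

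Let $G_{cov}$ be the union of the three cliques
$$\mathcal A\cup\mathcal M\cup\mathcal T,\qquad \mathcal B_0\cup\mathcal M\cup\mathcal T,\qquad \mathcal B_1\cup\mathcal T.$$
It is nested, and these are its exterior cliques. By Theorem 3, we need only consider dags without latent nodes.

*From an assignment to a dag.* Make $s$, $s_0$ and $s_1$ parents of all other nodes in the first, second and third clique, respectively. Give each helper all its neighbors in $G_{con}$ as parents. For each variable $x$, add arrows as follows.

- If $x$ is true, draw arrows from $x',x''$ to $x^-$, and from $Z_x^+$ to $x^+$.
- If $x$ is false, draw arrows from $x',x''$ to $x^+$, and from $Z_x^-$ to $x^-$.

This is a dag with set of sources $S$. The descendants of the three sources are the three cliques, so it generates $G_{cov}$. Every family is a clique of $G_{con}$. The helpers' families contain all noncritical edges, and each edge $x'x''$ lies in the family of $x^+$ or $x^-$. If the assignment satisfies $c$, then $a_cb_c$ also lies in a family. So a satisfying assignment gives a dag generating the pair.

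*From a dag to an assignment.* Suppose a dag generates the pair. A critical edge is missing from $G_{cov}$, so it is not an arrow, and its ends must have a common child. That child is adjacent to both ends in both graphs. It thus lies in $\mathcal M\cup\mathcal T$ and is not a helper.

For $x'x''$ the child is $x^+$ or $x^-$. Declare $x$ true if $x^-$ is such a child, and false otherwise. Since $x'$ has no neighbor in $Z$ in $G_{con}$, a child of $x'$ has no parent in $Z$. Therefore $x$ is true whenever $x^+$ has a parent in $Z$, and false whenever $x^-$ has one.

Let $c$ be a positive clause. The common child of $a_c$ and $b_c$ is some $x^+$, since $G_{cov}$ has no edge between $B_1$ and $\mathcal M$. By $(\dagger)$, $x$ occurs in $c$, and $x$ is true.

Let $c$ be a negative clause. The common child is some $x^-$, since in $G_{con}$ no $x^+$ has a neighbor in $B_0$. By $(\dagger)$, $x$ occurs in $c$, and $x$ is false. So every clause is satisfied. ∎

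The second reduction identifies variables by subsets of a separator of logarithmic size. We borrow this idea from Foucaud et al. [3], who used it for metric problems on graphs. Here it is carried out through condition (c) of Theorem 2.

**Proof of Theorem 6.** Give each variable $x$ a different string $\beta(x)\in\{0,1\}^d$, where $1\le d=O(\log m)$. List the variables of each clause $c$ as $x_{c1},x_{c2},x_{c3}$, with repetitions if necessary.

*A choice problem.* There are two sides, each with *players* and *hubs*.

- On side 0, the players are the variables. The hubs are $T$ and $F$, and each forms a group by itself.
- On side 1, the players are the clauses. The hubs are the triples $(i,j,b)\in\{1,2,3\}\times\{1,\dots,d\}\times\{0,1\}$, grouped according to $i$.

A player has one *option* for each group on its own side, and this option is a subset of the group. It also has a *code*, which is a set of hubs on the other side.

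- A variable $x$ has options $\{T\}$ and $\{F\}$. Its code is the set of all triples $(i,j,\beta(x)_j)$.
- A clause $c$ has options $Q_i=\{(i,j,1-\beta(x_{ci})_j):1\le j\le d\}$ for $i=1,2,3$. Its code is $\{T\}$ if $c$ is positive and $\{F\}$ if $c$ is negative.

Choose one option for each player. Call the choice *good* if, for every variable $x$ and every clause $c$, the option of $x$ meets the code of $c$ or the option of $c$ meets the code of $x$.

The option $Q_i$ of $c$ meets the code of every variable except $x_{ci}$. So goodness says that each clause is satisfied by the variable it selects. Hence a good choice exists exactly when the formula is satisfiable.

*The mixed graph of a choice.* Each side $\sigma$ contains its players, its hubs, and the following further nodes.

- A root $\rho_\sigma$, with an arrow to every other node of the side.
- A copy $z^*$ of each player $z$ of the other side, with a bi-directed edge $z\leftrightarrow z^*$.
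- For each hub $y$ of the side, a directed chain that ends in $y$. Before $y$, it has one node $y_z$ for each player $z$ of the other side. These players are taken in a fixed order, the same for all $y$.

Draw $z^*\to y_z$ whenever $y$ is in the code of $z$. For each player $z$ and each of its options $Q$, add a helper with parent set $\{z,z^*,\rho_0,\rho_1\}\cup Q$. Helpers belong to neither side. Finally, draw arrows to each player from the hubs of its chosen option. Only these last arrows depend on the choice.

*The concentration graph.* The only districts with more than one node are the sets $\{z,z^*\}$. Such a district, with its parents, lies within the family of a helper. By Lemma 1, the concentration graph is therefore the same for all choices. Call it $G_{con}$.

In $G_{con}$, hubs of different groups are nonadjacent. The neighbors of a player $z$ are $z^*$, the two roots, its helpers, and the hubs in its options.

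To bound the treewidth, form one bag for each player $z$. It contains the roots, all hubs, $z$, $z^*$, the helpers of $z$, the nodes $y_z$, and their predecessors in the chains. List the bags of the variables in order, followed by those of the clauses in order. This is a path decomposition of width $O(d)$.

*The covariance graph.* Apply Lemma 1 again. Each side is a clique, and each helper is adjacent to all other nodes. No arrow joins the two sides, and the only children of a player are helpers. So the edges between the sides are exactly those joining a player $z$ to the descendants of $z^*$ on the other side.

Among these descendants, the hubs are those in the code of $z$, and the players are those whose chosen option meets that code. The opposite root is not among them. Thus only the adjacencies between variables and clauses depend on the choice, and all of them are present exactly when the choice is good.

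Let $G_{cov}$ consist of the edges that do not depend on the choice, together with all variable–clause edges. A good choice then gives a mixed graph generating the pair.

*The converse.* Suppose that the pair is generated, and take pieces as in Theorem 2. Let $z$ be a player on side $\sigma$. The root $\rho_{1-\sigma}$ is not in $N[z]$. It is in $N[p]$ when $p$ is $z^*$, $\rho_{1-\sigma}$ or a helper, so none of these nodes is in $P(z)$.

Hence $P(z)$ contains only $\rho_\sigma$ and hubs from the options of $z$. Since $P(z)$ is a clique of $G_{con}$, its hubs lie in a single option. Choose that option for $z$, or any option if $P(z)$ contains no hub.

A variable $x$ and a clause $c$ are adjacent in $G_{cov}$. They are not adjacent in $G_{con}$, so they lie in different blocks. By (c), $P(x)$ meets $N[c]$ or $P(c)$ meets $N[x]$. Among the root and the hubs of one side, a player of the other side is adjacent in $G_{cov}$ only to the hubs in its code. So the option of $x$ meets the code of $c$, or the option of $c$ meets the code of $x$. The choice is good, and the formula is satisfiable. ∎

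## 4 Conclusions

Theorems 1 and 2 replace the necessary conditions of Pearl and Wermuth by exact ones, and Theorem 4 makes them testable in polynomial time when the concentration graph has bounded treewidth. For an observed pair of graphs there are three possible outcomes:

– the pair is generated by a dag on the observed variables;

– it is generated only with latent variables, which can happen even if neither graph alone needs them, but only if the covariance graph has an induced chain or cycle on four nodes;

– it is generated by no dag, whatever latent variables are added.

These statements concern independencies implied by the structure of a dag. They do not cover zeros produced by special parameter values, by selection of the sample, or by errors in testing.

The two bounds of Theorem 4 differ for a structural reason. Without latent variables, agreement with the covariance graph can be checked one family at a time, apart from a count of the sources. With them, a marginal dependence between two distant variables may be supplied by the parents of either one. Theorem 6 shows that these alternatives can carry an entire satisfiability problem through a separator of logarithmic size.

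## References

[1] Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., and Lynch, J. (MIT Hardness Group), "ETH is Dead, Long Live SH," arXiv:2611.02650, 2026.

[2] Drton, M. and Richardson, T.S., "Graphical Methods for Efficient Likelihood Inference in Gaussian Covariance Models," *Journal of Machine Learning Research*, 9, 893-914, 2008.

[3] Foucaud, F., Galby, E., Khazaliya, L., Li, S., Mc Inerney, F., Sharma, R., and Tale, P., "Problems in NP can Admit Double-Exponential Lower Bounds when Parameterized by Treewidth or Vertex Cover," arXiv:2307.08149, 2023.

[4] Korhonen, T., "A Single-Exponential Time 2-Approximation Algorithm for Treewidth," in *Proceedings, 62nd IEEE Symposium on Foundations of Computer Science*, 184-192, 2021.

[5] Li, Y., Korb, K., and Allison, L., "The Complexity of Morality: Checking Markov Blanket Consistency with DAGs via Morality," arXiv:1903.01707, 2019.

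[6] McMorris, F.R. and Zaslavsky, T., "Bound Graphs of a Partially Ordered Set," *Journal of Combinatorics, Information and System Sciences*, 7, 134-138, 1982.

[7] Ordyniak, S. and Szeider, S., "Parameterized Complexity Results for Exact Bayesian Network Structure Learning," *Journal of Artificial Intelligence Research*, 46, 263-302, 2013.

[8] Pearl, J. and Wermuth, N., "When Can Association Graphs Admit a Causal Interpretation?," First Report, January 1993. Later version in *Selecting Models from Data*, Springer, New York, 205-214, 1994. Theorem numbers refer to the report.

[9] Richardson, T.S., Evans, R.J., Robins, J.M., and Shpitser, I., "Nested Markov Properties for Acyclic Directed Mixed Graphs," *Annals of Statistics*, 51, 334-361, 2023.

[10] Roberts, F.S. and Sheng, L., "Phylogeny Numbers," *Discrete Applied Mathematics*, 87, 213-228, 1998.

[11] Textor, J., Idelberger, A., and Liśkiewicz, M., "Learning from Pairwise Marginal Independencies," in *Proceedings, 31st Conference on Uncertainty in Artificial Intelligence*, 2015. arXiv:1508.00280.

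[12] Tovey, C.A., "A Simplified NP-Complete Satisfiability Problem," *Discrete Applied Mathematics*, 8, 85-89, 1984.

[13] Verma, T.S. and Pearl, J., "Deciding Morality of Graphs is NP-Complete," in *Proceedings, 9th Conference on Uncertainty in Artificial Intelligence*, 391-399, 1993.

[14] Wienöbst, M. and Liśkiewicz, M., "Recovering Causal Structures from Low-Order Conditional Independencies," in *Proceedings, 34th AAAI Conference on Artificial Intelligence*, 2020. arXiv:2010.02675.
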